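# A $\sqrt{\log K}$ Law for Multi-Armed Bandits with Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-armed bandit with abandonment (MAB-A), the length of a user's visit depends on how well the recommendations are received. Yang, Liu and Ying analyzed the optimal coefficient of $\log K$ in the regret as the number of visits $K$ tends to infinity. For means bounded away from 0 and 1, that coefficient does not grow with the expected visit length $H$. We determine how far this guarantee extends to finite $K$. For a fixed number of arms with gap $\Delta$, once $K$ is large enough for the gap to be detectable, the worst-case regret has exact order
$$H+\frac{\sqrt{HL}+L}{\Delta},\qquad L=\log(e+KH\Delta^2).$$
For small gaps it therefore grows like $\sqrt{\log K}$, and it reaches its asymptotic order only after $e^{\Theta(H)}$ visits. The lower bound holds in the original general-state model, even when the user's behavior is known and the state is observed. The matching algorithm uses neither and explores after lucky streaks of rewards. The exponential delay persists under all the hypotheses of the original general-state theorem.

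## 1 Introduction

A video feed or a tutoring system makes many recommendations during one visit, and a poor one can end the visit early. An experiment with a new item then risks all the reward the user would have generated by staying. The size of this risk varies with the user's recent experience, so the timing of experiments matters.

Yang, Liu and Ying [1] modeled this as MAB-A. Their algorithms explore when the user is most satisfied. Their asymptotic bounds charge every suboptimal pull the loss it causes in, or near, that state. This loss is at most $1/(1-\mu^*)$ times the loss in an ordinary bandit, where $\mu^*$ is the best mean (Lemma 1). Asymptotically, long visits thus cost nothing extra.

It is natural to try to strengthen this into a finite-time bound of the same order. We show that this is impossible and find the bound that holds instead. The obstacle is that a learner cannot make the user happier than the best arm does on average. It has to wait for luck, and the best luck available in $K$ visits is about $\sqrt{\log K}$ standard deviations.

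Our contributions are the following.

- **Lower bound:** With $M$ arms, every policy has worst-case regret $\Omega\big(M(H+(\sqrt{HL}+L)/\Delta)\big)$, where $L=\log(e+KH\Delta^2/M)$ (**Theorem 2**).
- **Matching algorithm:** One algorithm attains this bound up to a factor $\log M$, for every monotone abandonment rule (**Theorem 1**). Its only parameter is $H$.
- **Extension to monotone gap functions:** The general-state theorem of [1] assumes that mistakes cost less in higher states. Even then, regret of order $H^{1/3}(\log K)^{2/3}\sum_i1/\Delta_i$ can be unavoidable (**Theorem 3**).
- **Technique:** We show that mistakes are cheap on average along the trajectory of a fictitious arm that is better than every real arm. Rejection sampling lets the learner place its experiments on such trajectories.

### 1.1 Related work

The closest work is [1], from which we take the model and the regret decomposition. Theorem numbers refer to its arXiv version. We know of no earlier matching finite-time, gap-dependent bounds for MAB-A. Different models of departing users are studied in [2, 3]. The idea of exploring when mistakes are cheap appears in opportunistic bandits [4], where the cost is exogenous and observed. Here it is driven by the learner's own rewards, and our algorithm never sees it.

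MAB-A is a stochastic longest path problem. Dann, Wei and Zimmert [5] give $\tilde O(\sqrt K)$ bounds for such problems, which grow with the number of states. In the gap-dependent bounds for tabular MDPs of [6], a polynomial in the horizon multiplies $\log K$. Neither yields the rate above.

Several of our tools are standard. The index combines a bonus in the style of Lai [7] with geometric batches as in UCB2 [8]. Lemma 2(b) is a total-variance argument of the kind used in [5]. Lemma 4 adapts the two-point lower bound of [9] using the inequality of [10]. Lemma 7 uses a change of measure for ruin probabilities in the spirit of Riou, Honda and Sugiyama [11].

## 2 Model and preliminaries

There are $M\ge2$ arms. Arm $i$ gives independent Bernoulli rewards with unknown mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

An *abandonment rule* consists of a state space $\mathcal S\subseteq[0,1]$, an initial distribution, an update map $F(s,r)$ and an abandonment probability $q(s,r)$. The map $F$ is nondecreasing and $q$ is nonincreasing in both arguments.

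Steps are numbered consecutively across episodes (visits). At step $t$ the learner sees $S_t$, pulls $A_t$ and receives $R_t$. With probability $q(S_t,R_t)$ the episode ends and $S_{t+1}$ is a fresh initial state. Otherwise $S_{t+1}=F(S_t,R_t)$. Policies may randomize. We write $\mathcal F_t$ for the history up to and including $S_t$, and $T$ for the last step of episode $K$.

Both models of [1] are special cases. The two-state model has $F(s,r)=r$. The general-state model, which we call a *moving-average rule*, has $\mathcal S=[0,1]$ and
$$F(s,r)=(1-\theta)s+\theta r,\qquad\theta\in(0,1).$$
Its abandonment probability is a positive nonincreasing function of the updated state, written $q(\cdot)$.

**Assumption 1.** If a best arm is always pulled, the expected episode length from every state is at most the integer $H$.

This holds, for example, if $q\ge1/H$. Let $V^*(s)$ be the expected reward of an episode that starts at $s$ and always pulls a best arm. The regret is
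$$\mathrm{Reg}(K)=K\,\mathbb E V^*(S_1)-\mathbb E\sum_{t\le T}R_t.$$
Define
$$w_r(s)=(1-q(s,r))V^*(F(s,r)),\qquad G(s)=1+w_1(s)-w_0(s).$$
We call $G(s)$ the *price* of state $s$. The gap function $V^*(s)-Q^*(s,a_i)$ of [1] equals $\Delta_iG(s)$. Write $G_t=G(S_t)$ and $V_t=V^*(S_t)$. Let $V_t^+=0$ if an episode ends at step $t$, and $V_t^+=V_{t+1}$ otherwise.

**Lemma 1.** *Under Assumption 1, always pulling a best arm is optimal, $0\le V^*\le H$, and $1\le G\le H+1$. For every policy, $\mathbb ET\le KH$ and*
$$\mathbb E[R_t+V_t^+\mid\mathcal F_t,A_t,R_t]=V_t+(R_t-\mu^*)G_t,\tag{1}$$
$$\mathrm{Reg}(K)=\mathbb E\sum_{t\le T}\Delta_{A_t}G_t.\tag{2}$$
*If $1\in\mathcal S$ and $\mu^*<1$, then $G(1)\le1/(1-\mu^*)$.*

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. When $G$ is nonincreasing, and under mild nondegeneracy conditions, [1] proves that the coefficient of $\log K$ for consistent policies is at least
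$$G(1)\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)}.\tag{3}$$
It is attained in the two-state model. For moving-average rules, [1] attains it with $G(1-1/n)$ in place of $G(1)$, for any $n\ge2$. By Lemma 1 and Pinsker's inequality, (3) is at most $\sum_i1/(2(1-\mu^*)\Delta_i)$, whatever $H$ is.

Throughout, all means lie in $[\kappa,1-\kappa]$ for a fixed $\kappa\in(0,1/4]$, and $\sigma^2=\kappa(1-\kappa)$. The positive constants $c,C$ and those hidden by $\lesssim$ depend only on $\kappa$.

## 3 Main results and the proof roadmap

### 3.1 Algorithm

The algorithm keeps a batch size $m_j$ and a batch average $\hat\mu_j$ for each arm. The *leader* $\ell$ is an arm with the largest batch. States and episode boundaries are ignored.

> **Algorithm 1: Tilted-UCB**
>
> Pull each arm $j$ once, let $\hat\mu_j$ be its reward, and set $m_j=1$. Choose $\ell$ arbitrarily. Then repeat:
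>
> 1. Let $N=m_\ell$ and choose $i\in\arg\max_j\big\{\hat\mu_j+\sqrt{\log(N/m_j)/m_j}\big\}$.
> 2. Let $B=\max\{1,(N/(M^2m_i))^{1/10}\}$.
> 3. Double $m_i$, then set $\hat\mu_i=\mathrm{Collect}(i,\ell,m_i,B)$.
> 4. If $m_i>N$, set $\ell=i$.

The subroutine spreads pulls of arm $i$, called *probes*, among pulls of the leader. A larger $B$ lets it wait longer for a good moment.

> **Algorithm 2: Collect$(i,\ell,m,B)$**
>
> *If $B<2$ or $mB<H$:* at each step, probe $i$ with probability $1/B$ and otherwise pull $\ell$. Stop at the $m$-th probe.
>
> *Otherwise:* let $\lambda=\min\{1/2,\sqrt{(\log B)/H}\}$. Run complete rounds of the following form until at least $m$ probes have been made.
>
> 1. Pull $\ell$ for $\lceil HB^2\rceil$ steps, and let $\hat p$ be the average reward.
> 2. Set $Z=1$. At each of the next $H$ steps, probe $i$ with probability $\min\{Z,B\}/B^3$. Otherwise pull $\ell$, observe its reward $R$, and multiply $Z$ by $1+\lambda(R-\hat p)$.
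>
> Return the average reward of the first $m$ probes.

The variable $Z$ approximates the likelihood ratio of an arm whose mean exceeds the leader's by order $\lambda$. Probes therefore tend to follow lucky streaks.

### 3.2 Main results

**Theorem 1 (Upper bound).** *Let Assumption 1 hold and put $L_i=\log(e+KH\Delta_i^2)$. For every abandonment rule and every $K\ge1$, Tilted-UCB satisfies*
$$\mathrm{Reg}(K)\le C\sum_{i:\Delta_i>0}\left[\frac{\sqrt{HL_i}+L_i}{\Delta_i}+\Big(H+\frac{\sqrt H}{\Delta_i}\Big)\log M\right].$$

For the lower bound, assume
$$H\ge4,\qquad0<\Delta\le\tfrac14,\qquad K\ge M,\qquad y:=KH\Delta^2/M\ge1,\tag{4}$$
and define
$$L=\log(e+y),\qquad\Phi=M\Big(H+\frac{\sqrt{HL}+L}{\Delta}\Big).$$

**Theorem 2 (Lower bound).** *Under (4), there is a moving-average rule with $q\ge1/H$ and the following property. Every policy, even one that knows the rule, $K$ and $\Delta$, has $\mathrm{Reg}(K)\ge c\,\Phi$ for some means in $[1/4,3/4]$ with a unique best arm and all other gaps in $[\Delta,2\Delta]$. The constant $c$ is absolute.*

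For a given rule, consider the minimax regret over means in $[1/4,3/4]$ whose nonzero gaps are at least $\Delta$. Let $\mathcal R$ be its supremum over all rules with $q\ge1/H$.

**Corollary 1.** *Under (4), $c\,\Phi\le\mathcal R\le C\,\Phi\log M$.*

Indeed, each summand in Theorem 1 decreases in $\Delta_i$, and $\log(e+KH\Delta^2)\le L+\log M$.

For example, fix $M$ and take $\Delta=H^{-1/2}$, the gap that the data from one visit can just resolve. Then
$$\mathcal R=\Theta\big(H\sqrt{\log K}+\sqrt H\log K\big).$$
The asymptotic coefficient (3) accounts only for the second term. The first is larger for all $K<e^H$.

### 3.3 Proof roadmap

By (2), we must count the mistakes and find the price paid for each. Each arm needs about $L/\Delta^2$ pulls. We show that the best price a learner can guarantee for them has order $1+\sqrt{H/L}$.

#### 3.3.1 Upper bound

The next lemma allows any law for the rewards, provided the user follows the rule. The functions $V^*$ and $G$ remain those defined by $\mu^*$.

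**Lemma 2.** *Let $p_t=\mathbb P(R_t=1\mid\mathcal F_t)$. For stopping times $\tau_0\le\tau_1$, put*
$$n=\mathbb E[\tau_1-\tau_0\mid\mathcal F_{\tau_0}]<\infty,\qquad\Sigma=\mathbb E\Big[\sum_{\tau_0\le t<\tau_1}G_t\,\Big|\,\mathcal F_{\tau_0}\Big].$$

*(a) If $p_t\ge\mu^*+\delta$ on $[\tau_0,\tau_1)$ for some $\delta>0$, then $\Sigma\le(H+n)/\delta$.*

*(b) If $p_t\in[\kappa,1-\kappa]$ and $p_t\ge\mu^*-\epsilon$ on $[\tau_0,\tau_1)$ for some $\epsilon\ge0$, then $\Sigma\lesssim n\sqrt H+H\sqrt n+H\epsilon n$.*

Over $H$ steps, part (b) bounds the average price under the best arm by $O(\sqrt H)$. Part (a) gives $O(1/\delta)$ under a fictitious better arm. Imitating that arm by rejection sampling takes a waiting factor of about $e^{H\delta^2}$, so the learner can afford $\delta\approx\sqrt{L/H}$.

To make this precise, define the *cost* of a set of steps as the sum of $\Delta_{A_t}G_t$ over them. Let
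$$\psi(x)=\sqrt x+x,\qquad\phi(\epsilon,n)=\sqrt H\,\epsilon n+H\psi(\epsilon^2n).$$

**Lemma 3.** *Given the history at its start, the expected cost of $\mathrm{Collect}(i,\ell,m,B)$ is at most a constant times*
$$\Delta_im\Big(1+\sqrt{\frac H{1+\log B}}\Big)+H\psi\Big(\frac{\Delta_i^2m}B\Big)+\mathbf 1\{B>1\}\,\phi(\Delta_\ell,mB^5).\tag{5}$$

Summing (5) over all calls gives Theorem 1 (Appendix B.4).

#### 3.3.2 Lower bound

Let $\nu^1=(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$. For $i\ge2$, obtain $\nu^i$ from $\nu^1$ by raising the $i$-th mean to $\frac12+\Delta$. Put $c_1=1/3072$. The first lemma counts mistakes.

**Lemma 4.** *Assume (4) and $1/H\le q\le3/H$. For every policy, under at least one of $\nu^1,\dots,\nu^M$ the expected number of suboptimal pulls is at least $c_1ML/\Delta^2$.*

The second shows that no policy sees much luck. For a moving-average rule, let $\bar S_t$ be the state obtained by replacing each reward in the current episode by the mean of the arm pulled. It is a convex combination of the initial state and the arm means.

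**Lemma 5.** *For a moving-average rule with $q\ge1/H$, any policy and any $\eta>0$,*
$$\mathbb E\,\#\{t\le T:|S_t-\bar S_t|>\eta\}\le2KH\,e^{-2\eta^2/\theta}.$$

We now make every state within reach expensive. The *ramp rule* of width $\delta$ has $\theta=1/H$, initial state $1/2$, and
$$q_\delta(s)=\frac1H\Big(2-\mathrm{clip}\Big(\frac{s-1/2}{\delta}\Big)\Big),$$
where $\mathrm{clip}$ is the projection onto $[-1,1]$.

**Lemma 6.** *Let $H\ge4$, $H\delta^2\ge16$ and $\frac12\le\mu^*\le\frac12+\frac\delta8$. Under the ramp rule, $G(s)\ge1/(48\delta)$ whenever $|s-\frac12|\le\delta/4$.*

A different rule supplies the additive term for large gaps.

**Lemma 7.** *Assume (4) and $H\Delta^2\ge4$. There is a moving-average rule with $q\ge1/H$ under which every policy has regret at least $MH/80$ for some vector with one mean $(1+\Delta)/2$ and all others $(1-\Delta)/2$.*

**Proof of Theorem 2.** Define $\delta$ by $H\delta^2=32\log(4y/c_1)$. Then
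$$\max\{256,32L\}\le H\delta^2\le352L.$$
Take the ramp rule of width $\delta$ and the mean vector given by Lemma 4. Since $G\ge1$, the regret is at least $c_1ML/\Delta$.

Suppose first that $\Delta\le\delta/8$, so that $|\bar S_t-\frac12|\le\delta/8$. By Lemma 5 with $\eta=\delta/8$, the expected number of steps with $|S_t-\frac12|>\delta/4$ is at most
$$2KHe^{-H\delta^2/32}=\frac{c_1M}{2\Delta^2}\le\frac{c_1ML}{2\Delta^2}.$$
Lemma 6 applies at all other steps, so (2) gives
$$\mathrm{Reg}(K)\ge\frac{\Delta}{48\delta}\cdot\frac{c_1ML}{2\Delta^2}\ge c\,\frac{M\sqrt{HL}}\Delta.$$
In this case $H\le H\delta/(8\Delta)\lesssim\sqrt{HL}/\Delta$, so the two bounds cover all three terms of $\Phi$.

Suppose instead that $\Delta>\delta/8$. Then $H\Delta^2>4$ and $\sqrt{HL}/\Delta\lesssim H$. Use the ramp rule if $L/\Delta\ge H$, and the rule of Lemma 7 otherwise. ∎

**Remark 1.** A single rule, depending only on $H$, is almost as hard for all $K$ at once. In the ramp rule, replace $q_\delta$ by $\sum_{j\ge1}q_{\delta_j}/(j(j+1))$ with $\delta_j=2^j/\sqrt H$. If $j$ is the first index with $\delta_j\ge\delta$, this divides the slope used in Lemma 6 by at most $2j(j+1)$. The same proof then gives regret at least $cM\sqrt{HL}/(\Delta\log^2(e+L))$ whenever (4) holds and $\Delta\le2/\sqrt H$.

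## 4 Extension to monotone gap functions

Theorem 4 of [1] assumes that $G$ is nonincreasing and that $q<1$ near state 1. We have not required monotonicity of $G$ so far. The next theorem shows that it does not remove the exponential delay.

Fix means $\mu$ with a unique best arm and smallest nonzero gap $\Delta_{\min}$. For each suboptimal $i$, obtain $\mu^{(i)}$ by raising the $i$-th mean to $\mu^*+\kappa\Delta_i/2$. These alternatives lie in $[\kappa,1-\kappa/2]^M$.

**Theorem 3.** *Let $4\le H\le K$ and $K\ge(C/\Delta_{\min})^8$. There is a moving-average rule with the following properties.*

*(i) The function $q$ is continuous, $q\ge1/H$, and $q(s)<1$ for $s>0$. Under $\mu$, the price $G$ is nonincreasing.*

*(ii) If a policy has regret at most $K^{3/4}$ under every $\mu^{(i)}$, then under $\mu$*
$$\mathrm{Reg}(K)\ge c\,H^{1/3}(\log K)^{2/3}\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$

The hypothesis in (ii) is a finite-time form of consistency. By Theorem 1, Tilted-UCB satisfies it when $K$ is large and $H\le\sqrt K$.

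The bound exceeds the prediction of (3) by a factor of order $(H/\log K)^{1/3}$. Conversely, for fixed $M$, Theorem 1 gives regret $O(\log K\sum_i1/\Delta_i)$ once $\log K\ge H$. So in this class too, the asymptotic order is guaranteed exactly from $K=e^{\Theta(H)}$ onward.

## 5 Conclusion

For a fixed number of arms, the worst-case gap-dependent regret of MAB-A has order $H+(\sqrt{HL}+L)/\Delta$. Observing the state does not improve this order, because the rewards already indicate when to explore.

Three questions remain open. Our bounds differ by a factor $\log M$. The algorithm needs an upper bound $H$ on the expected episode length. For monotone gap functions we have found the length of the delay, but not the exact regret during it.

## A Organization of the appendices

Appendices B.1–B.4 prove Lemmas 1–3 and Theorem 1. Appendices B.5–B.8 prove Lemmas 4–7. Appendix C proves Theorem 3.

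## B Missing proofs

### B.1 Proof of Lemma 1

Generate rewards and abandonment decisions from common uniform variables. By monotonicity, raising the initial state or replacing the pulled arms by a best arm can only raise the later states and rewards and lengthen the episode. Hence always pulling a best arm is optimal, $V^*$ is nondecreasing with values in $[0,H]$, and $\mathbb ET\le KH$. It follows that $0\le w_0\le w_1\le H$, which gives the bounds on $G$.

The Bellman equation reads $V^*=\mu^*(1+w_1)+(1-\mu^*)w_0=w_0+\mu^*G$. Therefore
$$r+w_r(s)=V^*(s)+(r-\mu^*)G(s),\qquad r\in\{0,1\},$$
which is (1). Taking $s=r=1$ and using $w_1(1)\le V^*(1)$ bounds $G(1)$.

Averaging (1) over $R_t$ gives $\mathbb E[V_t-V_t^+-R_t\mid\mathcal F_t,A_t]=\Delta_{A_t}G_t$. Within an episode, the terms $V_t-V_t^+$ sum to the value of its initial state. Summing over $t\le T$ gives (2). ∎

### B.2 Proof of Lemma 2

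Identity (1) conditions on $R_t$, so it holds for any law of the rewards. Also $V_{t+1}\ge V_t^+\ge0$.

(a) By (1), $\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\ge\delta G_t-1$. Sum over $[\tau_0,\tau_1)$ and use $0\le V^*\le H$.

(b) Jensen's inequality and (1) give
$$\mathbb E[(R_t+V_t^+)^2\mid\mathcal F_t]\ge\mathbb E[(V_t+(R_t-\mu^*)G_t)^2\mid\mathcal F_t]\ge V_t^2-2H\epsilon G_t+\sigma^2G_t^2.$$
On the other hand, $(R_t+V_t^+)^2\le V_{t+1}^2+3H$. Summing and applying Cauchy–Schwarz yields
$$\sigma^2\Sigma^2\le n\,\sigma^2\,\mathbb E\Big[\sum_tG_t^2\,\Big|\,\mathcal F_{\tau_0}\Big]\le n\,(H^2+3Hn+2H\epsilon\Sigma).$$
Solving this quadratic inequality for $\Sigma$ proves (b). ∎

### B.3 Proof of Lemma 3

**The case $B<2$ or $mB<H$.** The expected duration is $mB$, and the mean gap at each step is $\epsilon=\Delta_i/B+(1-1/B)\Delta_\ell$. By Lemma 2(b), the expected cost is at most a constant times
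$$\phi(\epsilon,mB)\lesssim\sqrt H\Delta_im+H\psi(\Delta_i^2m/B)+\mathbf 1\{B>1\}\phi(\Delta_\ell,mB).$$
If $B<2$, the term $\sqrt H\Delta_im$ is absorbed by the first term of (5). If $mB<H$, it is at most $H\Delta_i\sqrt{m/B}$ and is absorbed by the second.

**The case $B\ge2$ and $mB\ge H$.** Here $1/4\le H\lambda^2\le\log B$.

*Step 1: the likelihood ratio.* Fix a round. Put $z=1+\lambda(\mu_\ell-\hat p)$ and $\mathcal C=\{|z-1|\le1/(2H)\}$. Chebyshev's inequality gives
$$\mathbb P(\mathcal C^c)\le H\lambda^2/B^2\le1/2.\tag{6}$$
Condition on the first stage of the round and suppose that $\mathcal C$ holds. Let $Z_t$ be the value of $Z$ before step $t$. Let $j_t$ count the earlier pulls of the leader in the second stage, and put $\Lambda_t=Z_t/z^{j_t}$. Since $j_t\le H$,
$$\Lambda_t/2\le Z_t\le2\Lambda_t.$$
A pull of the leader multiplies $\Lambda_t$ by $1+\lambda(R_t-\mu_\ell)/z$, and a probe leaves it unchanged. So $\Lambda_t$ is a positive martingale with mean 1, and $\mathbb E\Lambda_t^2\le(1+\lambda^2)^H\le B$.

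*Step 2: the number of rounds.* Apply $\min\{v,B\}\ge v-v^2/(4B)$ with $v=\Lambda_t/2$. On $\mathcal C$ this gives $\mathbb E\min\{Z_t,B\}\ge1/4$. By (6), a round therefore makes at least $H/(8B^3)$ probes in expectation.

After the $m$-th probe at most $H$ steps remain, each a probe with probability at most $B^{-2}$. The expected total number of probes is thus at most $m+H/B^2\le2m$. The probe counts of different rounds are i.i.d., because the algorithm reads only rewards. By Wald's identity, the expected number of rounds is at most
$$16mB^3/H.\tag{7}$$

*Step 3: the cost of a round.* All bounds here are conditional on the history before the round. By Lemma 2(b), the first stage costs $\lesssim HB^2(\sqrt H\Delta_\ell+H\Delta_\ell^2)$.

In the second stage, the mean gap at each step is at most $\epsilon=\Delta_\ell+\Delta_i/B^2$. Given any outcome of the first stage, Lemma 2(b) yields
$$\mathbb E\sum_tG_t\lesssim H^{3/2}+H^2\epsilon\lesssim H^2(\lambda+\epsilon).\tag{8}$$
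We claim that the expected cost of the second stage is at most a constant times
$$\frac{\Delta_iH}{B^3\lambda}+H^{3/2}\Delta_\ell+H^2\epsilon^2.\tag{9}$$
If $\epsilon>\sigma^2\lambda/4$, multiplying (8) by $\epsilon$ proves the claim.

Assume then that $\epsilon\le\sigma^2\lambda/4$. By (8), the pulls of the leader cost $\lesssim H^{3/2}\Delta_\ell+H^2\epsilon^2$. The probes cost $\Delta_iB^{-3}\,\mathbb E\sum_t\min\{Z_t,B\}G_t$, so it suffices to bound this expectation by $CH/\lambda$.

By (6) and (8), the event $\mathcal C^c$ contributes at most a constant times
$$\frac{H\lambda^2}{B^2}\cdot B\cdot H^2\lambda\le\frac{(\log B)^2}B\cdot\frac H\lambda\lesssim\frac H\lambda.$$

On $\mathcal C$, use the final value of $\Lambda$ as the density of a new law $\tilde{\mathbb P}$. This preserves the conditional laws of the actions and of the user's responses. It raises the mean reward of a leader pull by $\lambda\mu_\ell(1-\mu_\ell)/z\ge\frac23\sigma^2\lambda$. Each step is a leader pull with probability at least $3/4$, so under $\tilde{\mathbb P}$
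$$p_t\ge\mu^*-\epsilon+\sigma^2\lambda/2\ge\mu^*+\sigma^2\lambda/4.$$
Lemma 2(a) now gives, conditionally on the first stage,
$$\mathbb E\sum_tZ_tG_t\le2\,\mathbb E\sum_t\Lambda_tG_t=2\,\tilde{\mathbb E}\sum_tG_t\le\frac{16H}{\sigma^2\lambda}.$$
This proves (9).

*Step 4: the total.* Whether a round takes place is known at its start, so we may multiply the cost per round by (7). The result is at most a constant times
$$\frac{\Delta_im}\lambda+\frac{H\Delta_i^2m}B+mB^5\big(\sqrt H\Delta_\ell+H\Delta_\ell^2\big).$$
Since $1/\lambda\le2+\sqrt{H/\log B}$ and $B\ge2$, this is bounded by a constant times (5). ∎

### B.4 Proof of Theorem 1

Let the process continue beyond episode $K$, and charge in full every call that starts by step $T$. The initial pulls cost at most $(H+1)\sum_i\Delta_i$. By (2) and Lemma 3, it remains to bound the expected sum of (5) over these calls.

For each arm $j$ and each power of two $m$, draw in advance the $m$ samples of that batch, and let $X_{j,m}$ be their average. All sums over batch sizes below run over powers of two. Let $*$ denote a best arm.

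For a suboptimal arm $i$, write $x=m\Delta_i^2$ and $U_i=H+\sqrt H/\Delta_i$. Let $E_{i,m}$ be the event that $X_{i,m}\ge\mu_i+\Delta_i/4$ or that, for some $m'$,
$$X_{*,m'}+\sqrt{\log_+(m/m')/m'}\le\mu^*-\Delta_i/2,$$
where $\log_+=\max\{\log,0\}$. Hoeffding's inequality gives
$$\mathbb P(E_{i,m})\le e^{-x/8}+\sum_{m'}(m'/m)^2e^{-m'\Delta_i^2/2}\lesssim x^{-2}.$$
Since also $\mathbb P(E_{i,m})\le1$, summing two geometric series gives
$$\sum_m\mathbb P(E_{i,m})\,\psi(m\Delta_i^2)\lesssim1.\tag{10}$$

Arm $i$ is selected with $m_i=m$ at most once. If this happens outside $E_{i,m}$, the index of arm $*$ exceeds $\mu^*-\Delta_i/2$, because $N\ge\max\{m,m_*\}$. The bonus of arm $i$ must then exceed $\Delta_i/4$, that is,
$$N>me^{x/16}.\tag{11}$$

**The first two terms of (5).** For this call they are always $\lesssim U_i\psi(x)$. Calls for which $E_{i,m}$ holds contribute $\lesssim U_i$ by (10). Calls with $x\le64\log M$ contribute $\lesssim U_i\log M$.

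For the remaining calls, (11) gives $\log B\ge x/320$. The two terms are then at most a constant times
$$\frac{x+\sqrt{Hx}}{\Delta_i}+H\psi(xe^{-x/320}).$$
The last term sums to $O(H)$. Such a call starts by step $T$ only if $T\ge N>e^{x/16}/\Delta_i^2$. Since $\mathbb ET\le KH$, Markov's inequality bounds the probability of this by $e^{L_i-x/16}$. Finally, since $L_i\ge1$,
$$\sum_m(x+\sqrt{Hx})\min\{1,e^{L_i-x/16}\}\lesssim L_i+\sqrt{HL_i}.$$

**The last term of (5).** Fix a suboptimal leader $\ell$ and its batch size $N$. A call with $B>1$ doubles a batch of size $m<N/M^2$, and then $2mB^5=2\sqrt{mN}/M$. Summed over such $m$, these quantities total $O(N/M^2)$ and their square roots total $O(\sqrt N/M)$. Summing also over the $M$ arms, the contribution is $\lesssim\phi(\Delta_\ell,N)\le U_\ell\,\psi(N\Delta_\ell^2)$.

Such calls require $N>1$. Arm $\ell$ was therefore selected earlier, at a time when both its batch size and the largest batch size were $N/2$. This contradicts (11) unless $E_{\ell,N/2}$ holds. By (10), the expected sum over $N$ is $\lesssim U_\ell$.

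Adding these contributions over the suboptimal arms proves the theorem. ∎

### B.5 Proof of Lemma 4

Let $T_i$ be the number of pulls of arm $i$ up to step $T$. We use Lemma 1 of [10], treating the user's and the policy's randomness as auxiliary randomization. It states that if two mean vectors differ only at arm $i$, then for every event $E$ determined by the stopping time $T$,
$$\mathbb E[T_i]\,\mathrm{kl}(\mu_i,\mu_i')\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E)).$$
In particular, if $\mathbb P(E)\ge1/2$, then
$$\mathbb E[T_i]\,\mathrm{kl}(\mu_i,\mu_i')\ge\frac12\log\frac1{4\,\mathbb P'(E)}.\tag{12}$$
We also use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, and $L\le2\sqrt y\le2y$.

Suppose that under $\nu^1$ the expected number of suboptimal pulls is below $c_1ML/\Delta^2$, which is at most $2c_1KH$. By Markov's inequality, with probability at least $7/8$ there are at most $KH/192$ of them.

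Since $q\le3/H$, an episode has length at most $H/48$ with probability at most $1/16$. So with probability at least $7/8$, at least half of the episodes are longer, and $T\ge KH/96$. Hence $E=\{T_1\ge KH/192\}$ has probability at least $1/2$ under $\nu^1$.

Some $i\ge2$ has $\mathbb ET_i\le2c_1L/\Delta^2$, and $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le22\Delta^2$. By (12), under $\nu^i$ the event $E$ has probability at least $\frac14e^{-L/2}\ge1/(8\sqrt y)$. Arm 1 is suboptimal under $\nu^i$, and its expected number of pulls is at least
$$\frac{KH}{1536\sqrt y}=\frac{M\sqrt y}{1536\Delta^2}\ge\frac{c_1ML}{\Delta^2}.\qquad∎$$

### B.6 Proof of Lemma 5

Fix an episode and number its steps from 1. At step $h$,
$$S_h-\bar S_h=\sum_{j<h}a_j(R_j-\mu_{A_j}),\qquad a_j=\theta(1-\theta)^{h-1-j},\qquad\sum_ja_j^2\le\theta.$$
Whatever the reward, the episode survives each step with probability at most $1-1/H$. Successive conditioning and Hoeffding's lemma give, for every real $v$,
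$$\mathbb E\big[\mathbf 1\{\text{step }h\text{ is reached}\}\,e^{v(S_h-\bar S_h)}\big]\le(1-1/H)^{h-1}e^{v^2\theta/8}.$$
Taking $v=\pm4\eta/\theta$, the probability of reaching step $h$ with $|S_h-\bar S_h|>\eta$ is at most $2(1-1/H)^{h-1}e^{-2\eta^2/\theta}$. Sum over $h$ and over the $K$ episodes. ∎

### B.7 Proof of Lemma 6

We follow the two successors of $s$ under the same future rewards. Let $Y_0=(1-\theta)s$ and $Y_{t+1}=(1-\theta)Y_t+\theta R_t$, with i.i.d. Bernoulli$(\mu^*)$ rewards. The trajectory started at $Y_0+\theta$ is $Y_t'=Y_t+\theta(1-\theta)^t$.

The mean of $Y_t$ lies between $Y_0$ and $\mu^*$, and its variance is at most $\theta/4$. So whenever $\delta^2\ge16\theta$,
$$\theta\le\delta/4\qquad\text{and}\qquad\mathbb P(|Y_t-\mathbb EY_t|\le\delta/4)\ge1/2.\tag{13}$$
Under the hypotheses, $|\mathbb EY_t-\frac12|\le\delta/2$. With probability at least $1/2$, both $Y_t$ and $Y_t'$ therefore lie in $[\frac12-\delta,\frac12+\delta]$, where $q$ has slope $-\theta/\delta$. As $q$ is nonincreasing everywhere,
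$$\mathbb E[q(Y_t)-q(Y_t')]\ge\frac{\theta^2(1-\theta)^t}{2\delta}.$$

Now $w_0(s)=\mu^*\sum_{n\ge0}\mathbb E\prod_{t=0}^n(1-q(Y_t))$, and $w_1(s)$ is the same expression with $Y'$. Every factor is at least $1-3\theta$. Replacing the factors one at a time gives
$$G(s)-1\ge\mu^*\sum_{n\ge0}(1-3\theta)^n\sum_{t=0}^n\frac{\theta^2(1-\theta)^t}{2\delta}\ge\frac{\mu^*\theta^2}{2\delta}\cdot\frac1{3\theta}\cdot\frac1{4\theta}\ge\frac1{48\delta}.\qquad∎$$

### B.8 Proof of Lemma 7

We first analyze a random walk and then realize it as a moving average.

In each episode, a walk starts at $x_0=\lceil1/\Delta\rceil$ and moves by $2R_t-1$. At every step an independent coin shows heads with probability $1/H$. The episode ends at the first head or when the walk reaches 0. Call it *lost* if it contains no head. Counting heads shows that, under any policy,
$$\mathbb E[\text{length}]=H\,(1-\mathbb P(\text{lost})).\tag{14}$$

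Put $\zeta=(1-\Delta)/(1+\Delta)$ and $\beta=\zeta^{x_0/2}$. Since $\Delta\le1/4$, we have $1\le\log(1/\beta)\le1.3$, so $\beta\in[\frac14,\frac38]$. By the gambler's ruin formula, the best arm loses an episode with probability at most $\beta^2$.

Let $\mathbb P_i$ be the law when arm $i$ is best, and $\mathbb P_0$ the law when all means equal $(1-\Delta)/2$. Under $\mathbb P_0$ the walk has drift $-\Delta$, so the expected episode length is at most $x_0/\Delta\le5H/16$. By (14), each episode is then lost with probability at least $11/16$.

Fix $k\le M/2$. Let $D_i$ be the number of successes minus the number of failures of arm $i$ in the first $k$ episodes. On these episodes $d\mathbb P_i/d\mathbb P_0=\zeta^{-D_i}$, and always $\sum_iD_i\ge-kx_0$. The arithmetic–geometric mean inequality gives
$$\frac1M\sum_i\frac{d\mathbb P_i}{d\mathbb P_0}\ge\zeta^{kx_0/M}\ge\beta.$$
Averaged over $i$, episode $k$ is thus lost with probability at least $11\beta/16$. Its expected reward is at most $\mu^*$ times its expected length, with equality for the best arm. By (14), its average regret is at least
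$$\mu^*H\beta\Big(\frac{11}{16}-\beta\Big)\ge\frac{5H}{128}.$$
The first $\lfloor M/2\rfloor\ge M/3$ episodes contribute at least $5MH/384>MH/80$.

Now take the moving-average rule with initial state $\frac12+\theta x_0/2$, with $q(s)=1$ for $s<\frac12+\theta/4$ and $q(s)=1/H$ otherwise. The rescaled state $X=(2S-1)/\theta$ starts at $x_0$ and is updated to $(1-\theta)X+2R-1$. The episode ends at the first head or when $X<1/2$, so (14) still holds.

If $\theta n(x_0+n)<1/2$, then $X$ stays within distance less than $1/2$ of the walk for $n$ steps. The two rules therefore agree until some episode exceeds $n$ steps. Under every policy, the loss probabilities above change by at most $M(1-1/H)^n$. Choosing $n$ large and then $\theta$ small preserves the bound $MH/80$. The remaining episodes have nonnegative regret. ∎

## C Proof of Theorem 3

We choose a concave continuation value first and derive $q$ from it.

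**Construction.** Define $\delta$ by $H\delta^3=24\log K$, and put $\theta=1/(H\delta)$. Then $\theta<1$ and $\delta^2/\theta=24\log K\ge16$. The initial state is $\mu^*$. Let
$$f(s)=\frac{\mu^*}4\min\Big\{\frac{s-\mu^*}\delta,1\Big\},\qquad(Ph)(s)=\mu^*h((1-\theta)s+\theta)+(1-\mu^*)h((1-\theta)s).$$
Each $P^tf$ is concave and nondecreasing, with Lipschitz constant at most $(1-\theta)^t\mu^*/(4\delta)$. It converges to the mean $\bar f$ of $f$ under the stationary law of the moving average. That law has mean $\mu^*$ and variance at most $\theta/4$, so $|\bar f|\le\mu^*/4$.

Define
$$W(s)=\sum_{t\ge0}\big(P^tf(s)-P^tf(0)\big),\qquad u=\mu^*-f+\bar f,\qquad q=\frac u{W+u}.$$

**Proof of (i).** The function $W$ is continuous, concave and nondecreasing. It is positive for $s>0$ and at most $\mu^*/(4\delta\theta)=\mu^*H/4$. The function $u$ is continuous, nonincreasing and at least $\mu^*/2$. Hence $q$ is continuous and nonincreasing, with $q\le1$ and $q(s)<1$ for $s>0$.

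Telescoping gives $W-PW=f-\bar f$, so
$$W+u=\mu^*+PW\le\mu^*H/2.$$
Thus $q\ge1/H$. The function $V=W+u$ solves $V=\mu^*+P[(1-q)V]$. This is the Bellman equation for $V^*$, and its right side is a contraction. Hence $V=V^*$ and
$$G(s)=1+W((1-\theta)s+\theta)-W((1-\theta)s),$$
which is nonincreasing by concavity.

**Proof of (ii).** Let $s\le\mu^*+\delta/4$, and take $Y_t,Y_t'$ as in Appendix B.7. By (13), with probability at least $1/2$ we have $Y_t'\le\mu^*+\delta$, and $f$ is linear up to that point. Therefore
$$G(s)-1=\sum_{t\ge0}\mathbb E[f(Y_t')-f(Y_t)]\ge\frac{\mu^*}{8\delta}.$$
Under $\mu$ we always have $\bar S_t\le\mu^*$. By Lemma 5, the expected number of steps with $S_t>\mu^*+\delta/4$ is at most $2KH\cdot K^{-3}\le2/K$. So (2) gives
$$\mathrm{Reg}(K)\ge\frac\kappa{8\delta}\sum_{i:\Delta_i>0}\Delta_i\Big(\mathbb ET_i-\frac2K\Big).\tag{15}$$

Fix a suboptimal $i$ and let $E=\{T_i\le K/2\}$. On $E$ the other arms are pulled at least $K/2$ times, because $T\ge K$. Under $\mu^{(i)}$ each such pull costs at least $\kappa\Delta_i/2$. The hypothesis on the policy therefore bounds the probability of $E$ under $\mu^{(i)}$ by
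$$\frac{4K^{-1/4}}{\kappa\Delta_i}\le K^{-1/8}.$$

If $E$ has probability below $1/2$ under $\mu$, then $\mathbb ET_i\ge K/4$. Otherwise (12) applies, with $\mathrm{kl}(\mu_i,\mu_i^{(i)})\le16\Delta_i^2/\kappa$. In both cases, for $K\ge(C/\Delta_{\min})^8$ with $C$ large enough,
$$\mathbb ET_i-\frac2K\ge\frac{c\log K}{\Delta_i^2}.$$
Substituting this and $1/\delta=(H/(24\log K))^{1/3}$ into (15) completes the proof. ∎
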